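# How fast can curvature explode when gradients do not? Sharp smoothness bounds for RNN training

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing smoothness bounds for recurrent neural networks (RNNs) are governed by the one-step Lipschitz constant $L$. For $L>1$ and sequence length $N$, Ribeiro et al. (2020a) bound the curvature of the cost by $O(L^{3N})$. We give bounds governed instead by $G$, the actual sensitivity of the hidden states to the parameters. For analytic models, including tanh RNNs, GRUs and LSTMs with arbitrary bounded inputs, the $k$-th derivative of the cost at almost every parameter is at most
$$G^k\,2^{(1+o(1))(k-1)\sqrt{2N\log_2L}}.$$
The subexponential factor is necessary, and the constant in its exponent is optimal. We also prove uniform versions with optimal constants, and a version for finitely differentiable models that implies the earlier estimates.

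## 1 Introduction

Exploding gradients are a first-order phenomenon (Pascanu et al., 2013), but admissible step sizes also depend on curvature. The main theorem of Ribeiro et al. (2020a) treats both. If the transition has Lipschitz constant $L_f$, it bounds the Lipschitz constants of the cost and of its gradient as follows.

| | $L_f<1$ | $L_f=1$ | $L_f>1$ |
|---|---|---|---|
| cost | $O(1)$ | $O(N)$ | $O(L_f^{2N})$ |
| gradient | $O(1)$ | $O(N^3)$ | $O(L_f^{3N})$ |

The last column covers very different networks. One expanding direction at one state forces $L_f>1$, even if no gradient ever becomes large. A bound in terms of $L_f$ alone therefore cannot tell whether exploding curvature is a separate obstacle to training or a consequence of exploding gradients.

This paper answers that question for analytic models. With bounded sensitivities, the curvature can grow faster than any polynomial, but it cannot grow exponentially. Its largest possible growth in the interior of the parameter set is $2^{(1+o(1))\sqrt{2N\log_2L}}$. When the sensitivity does grow, the curvature exceeds its square by at most the same factor. No stability, stationarity or ergodicity is assumed.

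## 2 Recurrent neural networks

We study the model and cost
$$x_{t+1}=f(x_t,u_t;\theta),\qquad \hat y_t=g(x_t,u_t;\theta),\qquad V_N(\theta)=\frac1N\sum_{t=1}^N l(\hat y_t,y_t).$$
The initial state $x_0$ is an affine function of $\theta$, so it may be fixed or trained. As in Ribeiro et al. (2020a), parameters and trajectories are confined: $\theta\in\Theta$ and $x_t(\theta)\in\Omega_x$, where both sets are compact and convex with nonempty interior. Put $\Omega=\Omega_x\times\Theta$ and
$$f_t(x,\theta)=f(x,u_t;\theta),\qquad \ell_t(x,\theta)=l(g(x,u_t;\theta),y_t).$$
Let $L>0$ satisfy $\|\partial_xf_t\|\le L$ on $\Omega$ for all $t$. One may take $L=L_f$. We use one of two regularity assumptions.

- **(S$_r$)**, for $r\ge2$. The derivatives of $f_t$ and $\ell_t$ of orders $1,\dots,r-1$ are bounded and Lipschitz on $\Omega$, uniformly in $t$.
- **(A)** The maps $f_t$ and $\ell_t$ extend holomorphically to a fixed complex neighbourhood of $\Omega$, where they are bounded uniformly in $t$.

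For bounded targets and outputs, the hypotheses of the earlier curvature bound imply (S$_2$). Assumption (A) holds for tanh RNNs, GRUs and standard LSTMs with bounded data and squared error or cross-entropy loss. Their trajectories are automatically confined. For the LSTM cell state, this is because the forget gate is bounded away from one when the weights are bounded.

Let $D_t=\partial x_t/\partial\theta$. The **sensitivity** of the network and its maximum are
$$G_N(\theta)=\max\{1,\|D_0(\theta)\|,\dots,\|D_N(\theta)\|\},\qquad \bar G_N=\max_\Theta G_N .$$
We write $[h]_k$ for the Lipschitz constant of $\nabla^{k-1}h$ on $\Theta$. Constants $C$ may change from line to line and never depend on $N$, $t$ or $\theta$.

## 3 Smoothness of the cost function

### 3.1 Example: folding and amplifying

Let $T_n$ be the Chebyshev polynomial of degree $n$. Suppose a scalar state equals $2^{-j-1}T_{2^j}(\theta)$ for $|\theta|\le1/2$. Its derivative is at most one.

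Squaring the state and subtracting a constant doubles the degree, but lowers the amplitude to about $4^{-j}$. About $j/\log_2L$ linear steps of gain $L$ then produce $2^{-j-2}T_{2^{j+1}}(\theta)$. Repeating this for $N$ steps gives about $\sqrt{2N\log_2L}$ doublings. Each one doubles the curvature, while the first derivative stays bounded. Theorem 2 shows that no analytic model is asymptotically faster.

### 3.2 Theoretical results

**Theorem 1 (finitely differentiable models).** *Under* (S$_r$)*, for $1\le k\le r$,*
$$[V_N]_k\le C\,\bar G_NK_N^{k-1},\qquad K_N=\sum_{t=0}^NL^{(N-t)/(r-1)}\,\bar G_t .$$

*Proof.* Section B.2. ∎

**Remark (the earlier bounds).** We always have $\bar G_t\le C\sum_{j\le t}L^j$. With $r=2$, Theorem 1 therefore gives the first two columns of the table, and replaces the third by $O(L^N)$ and $O(NL^{2N})$.

The main result removes the remaining exponential dependence on $L$.

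**Theorem 2 (analytic models).** *Assume* (A) *and $L>1$. Fix $k\ge2$ and $\varepsilon>0$. For $G\ge1$ and $\omega\in\{1,2\}$, put*
$$\Delta(G)=\max\Big\{0,\log_2\frac{L^N}{G}\Big\},\qquad B_\omega(G)=G^k\,2^{(1+\varepsilon)(k-1)\sqrt{2\omega\Delta(G)}} .$$
*The following hold for all $N\ge2$.*

*(a) On all of $\Theta$, $\ \|\nabla^kV_N\|\le C\,B_2(\bar G_N)$.*

*(b) On each compact subset of the interior of $\Theta$, $\ \|\nabla^kV_N\|\le C\,B_1(\bar G_N)$, with $C$ depending on the subset.*

*(c) For every $\theta\in\Theta$ outside a set of Lebesgue measure at most $CN^{-2}$,*
$$\|\nabla^kV_N(\theta)\|\le e^{C\log^2N}\,B_1(G_N(\theta)).$$

*Consequently, for almost every $\theta\in\Theta$, as $N\to\infty$,*
$$\|\nabla^kV_N(\theta)\|\le G_N(\theta)^k\,2^{(1+o(1))(k-1)\sqrt{2N\log_2L}}.\tag{1}$$

*Proof.* Sections B.3 and B.4. ∎

Part (c) uses only the sensitivity at $\theta$ itself, however large the sensitivities at nearby parameters may be.

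**Theorem 3 (optimality).** *Let $L>1$ and $\omega\in\{1,2\}$. There is a polynomial model with one state, one parameter, bounded data and squared error loss, which satisfies* (A)*, $L_f\le L$ and $\bar G_N=1$ for all $N$, such that for every $k\ge2$*
$$\log_2|V_N^{(k)}(\theta)|=(1+o(1))(k-1)\sqrt{2\omega N\log_2L}.$$
*For $\omega=1$ this holds at almost every $\theta\in\Theta$. For $\omega=2$ it holds at an endpoint of $\Theta$.*

*Proof.* Section C. ∎

Thus the constant $2\omega$ cannot be lowered in any part of Theorem 2. With noisy targets, the sensitivity in (1) can be replaced by the gradient of the cost.

**Corollary 4 (the gradient controls all derivatives).** *Assume* (A) *and $L>1$. Let $\theta=(\vartheta,c)$ and $\hat y_t=c^\top x_t$, where $f$ and $x_0$ do not depend on $c$, and use the squared error. Let the inputs be deterministic. Let the targets be independent and uniformly bounded, with uniformly bounded densities. Then almost surely, for almost every $\theta$ and every $k\ge2$,*
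$$\|\nabla^kV_N(\theta)\|\le(1+\|\nabla V_N(\theta)\|)^k\,2^{(1+o(1))(k-1)\sqrt{2N\log_2L}}.$$

*Proof.* Section B.5. ∎

**Remark (exceptional parameters exist).** Take $x_0=0$, $x_1=\theta^2$ and $x_{t+1}=\tanh(Lx_t)$ for $t\geq1$, with $\hat y_t=x_t$, $y_t=-1$ and squared error. Then $G_N(0)=1$, but $V_N''(0)\ge4L^{N-1}/N$. So (1) cannot hold at every parameter.

**Remark (finite differentiability is not enough).** Let $L>1$ and $\mu=L^{-(N-1)/(r-1)}$. Follow $x_1=\mu^r\sin(\theta/\mu)$ by $N-1$ steps of gain $L$, so that $x_N=\mu\sin(\theta/\mu)$. Here $\bar G_N=1$, and (S$_r$) holds with constants independent of $N$. Reading out only $x_N$, with target $-1$ and squared error, gives $[V_N]_k\asymp L^{N(k-1)/(r-1)}/N$. The exponent $1/(r-1)$ in Theorem 1 is therefore optimal.

## 4 Discussion

By (1), at almost every parameter the exponential growth rate of $\nabla^kV_N$ is at most $k$ times that of the sensitivity. Any method that prevents exponential growth of first-order sensitivities therefore prevents it at all higher orders, even if the network is far from contractive. Theorem 3 shows the limit of this principle: bounded sensitivities do not give polynomial smoothness constants.

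The optimality statements concern the class of analytic models, and we do not claim that a given LSTM attains them. The almost-everywhere statements do not guarantee that an optimizer avoids the exceptional set. Nonsmooth activations such as ReLU are not covered.

## 5 Related work

The closest results are the bounds of Ribeiro et al. (2020a,b). Bounds independent of $N$ are known under contraction (Miller and Hardt, 2019; Vural et al., 2020; Mohri, 2026). Mikhaeil et al. (2022) relate gradient growth to Lyapunov exponents. Aceituno et al. (2025) study gradients, and Hessians at minima, for models close to an ergodic system.

Zhang et al. (2020) observed that local smoothness grows with the gradient norm in LSTM training, and adopted such a relation as an assumption. Corollary 4 proves an almost-everywhere relation of this kind, with the squared gradient norm and a subexponential factor.

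Several tools come from other fields:

- The principle that the Lipschitz constant enters a high derivative only once after rescaling is due to Yomdin (1987). Its quantitative forms bound local entropy and volume growth (Yomdin, 1991; Burguet et al., 2015; Binyamini and Novikov, 2019) and control distortion on reparametrized pieces (Burguet, 2018).
- Folding followed by expansion is the mechanism of the homoclinic examples in Burguet et al. (2015).
- Theorem 1 uses the standard interpolation method for compositions (Hörmander, 1976, Appendix A).
- Our use of the Remez inequality on possibly discrete sets follows Yomdin (2011).
- Lemma 2 is a form of the exponential integrability of the Marcinkiewicz integral, proved by the duality argument of Fefferman and Stein (1971).

To our knowledge, the sensitivity bounds of Theorem 2 and their sharp constants are new.

# Supplementary material

## A Computing the derivatives

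The sensitivities obey the forward recursion $D_{t+1}=\partial_xf_t\,D_t+\partial_\theta f_t$. This gives $\bar G_t\le C\sum_{j\le t}L^j$.

Put $X_t=(x_t,\theta)$ and $F_t(x,\theta)=(f_t(x,\theta),\theta)$, so that $X_{t+1}=F_t(X_t)$. For a curve $w$, Faà di Bruno's formula is
$$(F\circ w)^{(n)}=\sum_{m=1}^n\frac1{m!}\sum_{\substack{j_1+\dots+j_m=n\\ j_i\ge1}}\binom{n}{j_1,\dots,j_m}\nabla^mF(w)\big[w^{(j_1)},\dots,w^{(j_m)}\big].\tag{2}$$
Under (S$_r$), apply the product rule for Lipschitz constants to the multivariate form of (2), taken one order lower. For $k\le r$ this gives
$$[x_{t+1}]_r\le L[x_t]_r+C\sum_{m\ge2}\ \sum_{j_1+\dots+j_m=r}\ \prod_i[X_t]_{j_i},\tag{3}$$
$$[\ell_t\circ X_t]_k\le C\sum_{m\ge1}\ \sum_{j_1+\dots+j_m=k}\ \prod_i[X_t]_{j_i}.\tag{4}$$

Under (A) with $L>1$, choose $\kappa\ge1$ such that $(L-1)\kappa\ge\|\partial_\theta f_t\|$ on $\Omega$ for all $t$. On the complexified space use the norm $|(x,\theta)|=\|x\|+\kappa\|\theta\|$. Then $|\nabla F_t|\le L$ on $\Omega$.

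By Cauchy's estimates there is $H\ge1$ with the following property. If $X_*\in\Omega$ and $|X-X_*|\le1/H$, then $F_t$ and $\ell_t$ are holomorphic near $X$, and
$$|\nabla F_t(X)|\le L(1+H|X-X_*|),\qquad|\nabla^mF_t(X)|\le m!\,H^{m-1}\ \ (m\ge2),\qquad|\nabla\ell_t(X)|\le H.\tag{5}$$
Complex trajectories are defined by the same recursion, for as long as they remain in the neighbourhood given by (A).

## B Proofs

### B.1 Preliminary results

We use three classical inequalities (DeVore and Lorentz, 1993; Borwein and Erdélyi, 1995).

- **Kolmogorov.** For sup norms on $\mathbb R$ and $0<j<n$, $\ \|w^{(j)}\|\le2\|w\|^{1-j/n}\|w^{(n)}\|^{j/n}$.
- **Bernstein.** If $\deg P\le n$ and $I=[\phi_0-\rho,\phi_0+\rho]$, then $|P(\phi_0+iv)|\le e^{n|v|/\rho}\sup_I|P|$ for real $v$.
- **Remez.** If a real polynomial $Q$ of degree at most $n$ satisfies $|Q|\le1$ outside a fraction $\beta<1$ of an interval $I$, then $\sup_I|Q|\le\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^n$.

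The first two extend to vector-valued functions by applying linear functionals of norm one.

**Lemma 1 (interpolation).** *If $[h]_1\le G$ and $[h]_r\le GK^{r-1}$ with $K\ge1$, then $[h]_j\le CGK^{j-1}$ for $1\le j\le r$. Here $C$ depends only on $r$ and $\Theta$.*

*Proof.* Fix $\theta\in\Theta$. Let $P$ be the Taylor polynomial of degree $r-2$, at $\theta$, of the map $\theta'\mapsto\nabla h(\theta+(\theta'-\theta)/K)$. By the remainder estimate, $\|P\|\le CG$ on $\Theta$. All norms on polynomials of bounded degree are equivalent. Hence $K^{1-j}\|\nabla^jh(\theta)\|=\|\nabla^{j-1}P(\theta)\|\le CG$ for $j<r$. ∎

For $0<\eta<1$, call $S\subset[-1,1]$ **$(n,\eta)$-thick** if every union of at most $n$ intervals contained in $[-1,1]\setminus S$ has measure at most $\eta$. The next lemma says that any compact set is thick at most scales, except around a set of points of small measure.

**Lemma 2 (few porous scales).** *Let $E\subset\mathbb R$ be compact, of diameter at most $R$. Let $0<h_0\le1$ and $0<h_{j+1}\le h_j/2$. Call $j$ porous at $s\in E$ if $\{z\in[-1,1]:s+h_jz\in E\}$ is not $(n,\eta)$-thick. Then the set $Z$ of points of $E$ with at least $m$ porous indices satisfies*
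$$\operatorname{meas}Z\le(R+2)\exp\Big(1-\frac{m\eta}{12\nu}\Big),\qquad\nu=1+\log_2\frac{4n}\eta .$$

*Proof.* Failure of thickness is witnessed by finitely many compact intervals that miss a closed set. It is therefore an open condition, and $Z$ is measurable. We may assume $\zeta=\operatorname{meas}Z>0$.

Let $U_j=\{v:\eta h_j/(4n)\le\operatorname{dist}(v,E)\le h_j\}$. These sets lie in one interval $Y$ of length $R+2$, and each point belongs to at most $\nu$ of them. If $j$ is porous at $s$, trim $\eta h_j/(4n)$ from both ends of each witnessing interval. This shows that
$$\operatorname{meas}(U_j\cap[s-h_j,s+h_j])\ge\eta h_j/2 .$$
Divide by $h_j$, sum over $j$ and integrate over $Z$. With $\mathcal M$ the Hardy–Littlewood maximal operator, Fubini's theorem gives
$$\frac{m\eta\zeta}2\le\sum_j\int_{U_j}\frac{\operatorname{meas}(Z\cap[v-h_j,v+h_j])}{h_j}\,dv\le2\nu\int_Y\mathcal M1_Z .$$
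The maximal inequality $\operatorname{meas}\{\mathcal M1_Z>\lambda\}\le3\zeta/\lambda$ bounds the last integral by
$$\int_0^1\min\{R+2,3\zeta/\lambda\}\,d\lambda\le3\zeta\Big(1+\log\frac{R+2}\zeta\Big).$$
Rearranging proves the lemma. ∎

### B.2 Proof of Theorem 1

Put $\lambda=L^{1/(r-1)}$. The sequence $K_t=\sum_{j\le t}\lambda^j\bar G_{t-j}$ is nondecreasing. It satisfies $K_t\ge\bar G_t\ge1$ and $K_{t+1}=\lambda K_t+\bar G_{t+1}$. We show by induction that, for a suitable $A\ge1$,
$$[x_t]_r\le\bar G_t(AK_t)^{r-1}.$$

This holds at $t=0$ because $x_0$ is affine. If it holds at $t$, Lemma 1 gives $[X_t]_j\le C\bar G_t(AK_t)^{j-1}$, with $C$ independent of $A$. A product of $m$ such factors of total order $k$ is then at most $C\bar G_t^m(AK_t)^{k-m}$, which is nonincreasing in $m$. By (3),
$$[x_{t+1}]_r\le\bar G_t\big\{(\lambda AK_t)^{r-1}+C'\bar G_t(AK_t)^{r-2}\big\}.$$
Take $A=\max\{1,C'\lambda^{2-r}\}$. The expression in braces is at most
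$$(\lambda AK_t)^{r-2}(\lambda AK_t+A\bar G_t)\le(AK_{t+1})^{r-1},$$
which closes the induction.

The same product estimate in (4) gives $[\ell_t\circ X_t]_k\le C\bar G_tK_t^{k-1}$. Averaging over $t\le N$ proves the theorem. ∎

### B.3 Propagating analyticity at one scale

Assume (A) and $L>1$. Fix an integer $q\ge1$ and put
$$\gamma=1/q,\qquad\rho=2^{-q-2},\qquad\sigma=\gamma\rho/8 .$$
Let $\Sigma=\{\phi\in\mathbb C:|\operatorname{Im}\phi|\le\sigma\}$ and $\mathcal E=\cos\Sigma$. The set $\mathcal E$ is the filled ellipse with foci $\pm1$ and semi-axes $\cosh\sigma$ and $\sinh\sigma$. It contains the discs $|z|\le\sigma$ and $|z+1|\le\sigma^2/2$.

The following lemma is the core of the argument. If first derivatives stay small on a thick set, a curve of size about $2^{-n}$ can be propagated for $qn/\log_2L$ steps, and the loss in its domain of holomorphy does not depend on $n$.

**Lemma 3 (one scale).** *There are $\eta=\eta(q)\in(0,1)$ and $n_*=n_*(q,L,H)$ with the following property. Let $n\ge n_*$ and $p\ge0$ be integers with $L^p\le2^{qn}$, and put*
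$$a=2^{-(1+\gamma)n},\qquad b=2^{-(1+2\gamma)n}.$$
*Let $\xi_{t+1}=F_{\tau+t}\circ\xi_t$ for some $\tau\ge0$. Let $S$ be $(n,\eta)$-thick and $z_*\in S$. Suppose that*

1. *$\xi_0$ is holomorphic on $|z|\le2$, with $|\xi_0(z)-\xi_0(z_*)|\le a$ there;*
2. *$\xi_t(z)\in\Omega$ and $|\xi_t'(z)|\le b$ for all $z\in S$ and $0\le t\le p$.*

*Then, for $0\le t\le p$, $\xi_t$ is holomorphic on $\mathcal E$ and $|\xi_t(z)-\xi_t(z_*)|\le2^{-\gamma n/4}a$ there.*

*Proof.* Put $w_t(\phi)=\xi_t(\cos\phi)-\xi_t(z_*)$ and $M_t=a\,n!\,L^t(1+n^{-2})^t$. Since $p\le qn/\log_2L$, we have $M_t\le2a\,n!\,2^{qn}$ for $t\le p$ and large $n$. We prove by induction that $\xi_t$ is holomorphic on $\mathcal E$ and that, on $\Sigma$,
$$\text{(i)}\ \ |w_t^{(n)}|\le M_t,\qquad\qquad\text{(ii)}\ \ |w_t|\le2^{-\gamma n/4}a .$$
For $t=0$, (i) is Cauchy's estimate on discs of radius one, since $\cosh(1+\sigma)<2$.

*Step 1: (i) implies (ii).* Fix a real $\phi_0$ and let $I=[\phi_0-\rho,\phi_0+\rho]$. Let $P$ be the Taylor polynomial of $w_t'$ at $\phi_0$ of degree $n-2$. For $\phi\in\Sigma$ with $|\phi-\phi_0|\le\rho$, and for large $n$,
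$$|w_t'(\phi)-P(\phi)|\le\frac{M_t\rho^{n-1}}{(n-1)!}\le\frac{2an}{\rho}\,4^{-n}\le b.\tag{6}$$
By hypothesis 2, $|P(\phi)|\le2b$ whenever $\phi\in I$ and $\cos\phi\in S$.

Apply any real-linear functional of norm one to $P$, obtaining a real polynomial $Q$ on $I$. Let $U=\{\phi\in I:|Q(\phi)|>2b\}$. This set has at most $n$ components, because each component that avoids the endpoints of $I$ contains a critical point of $Q$. Hence $\cos U$ is a union of at most $n$ intervals disjoint from $S$, and it has measure at most $\eta$.

The cosine is at most two-to-one on $I$, and $(1-z^2)^{-1/2}$ has integral $O(\sqrt\eta)$ over any subset of $[-1,1]$ of measure at most $\eta$. Thus $\operatorname{meas}U=O(\sqrt\eta)$, with an absolute constant. Choose $\eta=\eta(q)$ so small that the Remez factor is at most $2^{\gamma n/4}$. Since the functional was arbitrary, $\sup_I|P|\le2b\,2^{\gamma n/4}$.

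For real $v$ with $|v|\le\sigma$, Bernstein's inequality and (6) now give
$$|w_t'(\phi_0+iv)|\le b+2b\,2^{\gamma n/4}e^{\gamma n/8}\le3a\,2^{-\gamma n/2}.$$
As $\phi_0$ was arbitrary, this holds throughout $\Sigma$. The function $w_t$ is $2\pi$-periodic and has a real zero, so every point of $\Sigma$ is within distance $4$ of a zero. Hence $|w_t|\le12a\,2^{-\gamma n/2}$, which gives (ii) for large $n$.

*Step 2: (i) and (ii) at time $t<p$ imply (i) at time $t+1$.* By (ii), $\xi_t(\mathcal E)$ lies within $a\le1/H$ of $\xi_t(z_*)\in\Omega$. So $\xi_{t+1}$ is holomorphic on $\mathcal E$, and (5) applies.

Kolmogorov's inequality on each horizontal line of $\Sigma$ gives $|w_t^{(j)}|\le2a^{1-j/n}M_t^{j/n}$. A product of $m\ge2$ derivatives of total order $n$ is therefore at most $2^ma^{m-1}M_t$. For each $m$, the multinomial coefficients in (2) sum to at most $m^n\le2^{n(m-1)}$. It follows that
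$$|w_{t+1}^{(n)}|\le M_t\Big(L(1+Ha)+2\sum_{m\ge2}(2H\,2^na)^{m-1}\Big).$$
Since $2^na=2^{-\gamma n}$, the bracket is at most $L(1+n^{-2})$ for large $n$. ∎

### B.4 Proof of Theorem 2

Let $\omega\in\{1,2\}$ and $d=\lceil\omega\log_2(3/\sigma)\rceil$. Since $d=\omega q+O(\log q)$, we can fix $q$ so large that
$$(1+3\gamma)\sqrt{d/q}\le(1+\varepsilon)\sqrt\omega.\tag{7}$$
Take $\theta_0\in\Theta$, a real vector $e$ with $\|e\|\le1$, and $G\ge G_N(\theta_0)$. Write $X_t(s)$ for the trajectory at the parameter $\theta_0+se$. Put $\Delta=\Delta(G)$ and
$$E=\{s\in\mathbb R:\theta_0+se\in\Theta,\ G_N(\theta_0+se)\le G\}.$$
Then $0\in E$, and $|X_t'|\le(1+\kappa)G$ on $E$ for $t\le N$.

Let $n_0\ge n_*$ be a sufficiently large integer, independent of $N$, $\theta_0$, $e$ and $G$. Define
$$n_j=n_0+dj,\qquad a_j=2^{-(1+\gamma)n_j},\qquad h_j=\frac{2^{-(1+2\gamma)n_j}}{(1+\kappa)G},\qquad s_j(z)=h_j(z+\omega-1).$$
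The map $s_j$ sends $[-1,1]$ onto $[-h_j,h_j]$ if $\omega=1$, and onto $[0,2h_j]$ if $\omega=2$. Call the scale $j$ **good** if $S_j=\{z\in[-1,1]:s_j(z)\in E\}$ is $(n_j,\eta)$-thick.

**Lemma 4 (all scales).** *Let $J=\lfloor\sqrt{2\Delta/(qd)}\rfloor+1$. If at most $m$ of the scales $0\le j<J+m$ are not good, then*
$$|\nabla^kV_N(\theta_0)[e,\dots,e]|\le C^{m+1}B_\omega(G).$$

*Proof.* Let $\mathcal P(j,\tau)$ be the following statement: for all $t\le\tau$, $X_t$ is holomorphic on $|s|\le3h_j$ and satisfies $|X_t(s)-X_t(0)|\le a_j$ there.

*The first scale.* Let $\tau_0=\min\{N,\lfloor\log_LG\rfloor\}$ and $\delta_t=\sup_{|s|\le3h_0}|X_t(s)-X_t(0)|$. Since $X_0$ is affine, $G\delta_0\le C2^{-\gamma n_0}a_0$. For large $n_0$ we thus have
$$2G\delta_0\le a_0\le1/H,\qquad\exp\big(2HG\delta_0/(L-1)\big)\le2 .$$
By (5), $\delta_{t+1}\le L(1+H\delta_t)\delta_t$ as long as $\delta_t\le1/H$. Induction gives
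$$\delta_t\le L^t\delta_0\exp\Big(H\sum_{i<t}\delta_i\Big)\le2L^t\delta_0\le a_0\qquad(t\le\tau_0).$$
So $\mathcal P(0,\tau_0)$ holds. Also $N-\tau_0\le\Delta/\log_2L+1$.

*Any scale.* Since $h_{j+1}/h_j\le a_{j+1}/a_j$, the Schwarz lemma shows that $\mathcal P(j,\tau)$ implies $\mathcal P(j+1,\tau)$.

*A good scale.* Suppose that $j$ is good and that $\mathcal P(j,\tau)$ holds. Put $p_j=\lfloor qn_j/\log_2L\rfloor$. Apply Lemma 3 with
$$\xi_t=X_{\tau+t}\circ s_j,\qquad n=n_j,\qquad S=S_j,\qquad z_*=1-\omega,\qquad p=\min\{p_j,N-\tau\}.$$
Hypothesis 1 follows from $\mathcal P(j,\tau)$, and hypothesis 2 from the definition of $h_j$.

The disc $|s|\le3h_{j+1}$ corresponds to a disc about $z_*$ of radius at most $3\cdot2^{-d}\le3(\sigma/3)^\omega$. This disc lies in $\mathcal E$. Moreover, $2^{-\gamma n_j/4}a_j\le a_{j+1}$ if $n_0\ge8qd$. Hence $\mathcal P(j+1,\min\{N,\tau+p_j\})$ holds.

*Counting.* At least $J$ of the first $J+m$ scales are good. The $i$-th good scale has $j\ge i-1$. It therefore has $p_j\ge qdi/\log_2L+1$, provided $n_0\ge d+2\log_2L$. The sum of $p_j$ over the good scales is at least
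$$\frac{qdJ^2}{2\log_2L}+1\ge N-\tau_0 .$$
So $\mathcal P(J+m,N)$ holds.

By (5), $|V_N(\theta_0+se)-V_N(\theta_0)|\le Ha_{J+m}$ for $|s|\le h_{J+m}$. Cauchy's estimate and the inequality $2k-1\le3(k-1)$ give
$$|\nabla^kV_N(\theta_0)[e,\dots,e]|\le k!\,H\,a_{J+m}h_{J+m}^{-k}\le C\,G^k\,2^{(1+3\gamma)(k-1)n_{J+m}}.$$
Finally, $n_{J+m}\le n_0+d(m+1)+\sqrt{2\Delta d/q}$, and (7) completes the proof. ∎

Let $R=\operatorname{diam}\Theta$. By polarization and finite dimensionality, there is a finite set $\mathcal D$ of unit vectors such that every symmetric $k$-linear form satisfies $\|\Phi\|\le C\max_{e\in\mathcal D}|\Phi[e,\dots,e]|$.

**Part (a).** Take $\omega=2$, $G=\bar G_N$ and $e=(\theta_1-\theta_0)/R$ with $\theta_1\in\Theta$. Then $[0,R]\subset E$. For large $n_0$ we have $2h_0\le R$, so every scale is good. Lemma 4 with $m=0$ bounds the polynomial
$$\theta_1\mapsto\nabla^kV_N(\theta_0)[\theta_1-\theta_0,\dots,\theta_1-\theta_0]$$
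by $CB_2(G)$ on $\Theta$. Its $k$-th derivative is $k!\,\nabla^kV_N(\theta_0)$, so equivalence of norms on polynomials gives (a).

**Part (b).** Take $\omega=1$ and $G=\bar G_N$. Choose $n_0$ so that $h_0$ is less than the distance from the compact subset to $\partial\Theta$. Every scale is then good. Apply Lemma 4 with $m=0$ for each $e\in\mathcal D$.

**Part (c).** We may assume that $N$ is large, since for bounded $N$ the exceptional set can be all of $\Theta$. Take $\omega=1$ and $m=\lceil A\log^2N\rceil$, with $A$ chosen below. Since $J=O(\sqrt N)$, we have $n_j\le N$ for $j<J+m$. Such a scale is therefore good whenever $S_j$ is $(N,\eta)$-thick.

Fix $G=2^i$ and $e\in\mathcal D$. Apply Lemma 2, with $n=N$, to the intersection of the compact set $\{G_N\le G\}$ with each line parallel to $e$. The points with at least $m$ porous indices form a relatively open subset of $\{G_N\le G\}$. By Fubini's theorem its measure is at most $CN^{-cA}$, where $c>0$ does not depend on $A$.

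Since $\bar G_N\le CL^N$, only $O(N)$ values of $i$ are needed. For large $A$, the union of these exceptional sets over $i$ and $e$ has measure at most $CN^{-2}$.

For $\theta_0$ outside this union, choose $G=2^i$ with $G/2<G_N(\theta_0)\le G$. Lemma 4 applies to every $e\in\mathcal D$, and $B_1(G)\le2^kB_1(G_N(\theta_0))$. This proves (c).

The Borel–Cantelli lemma, applied along a sequence $\varepsilon\to0$, gives (1). ∎

### B.5 Proof of Corollary 4

Fix $N$ and $\vartheta$, and let $\Gamma=\max_{1\le t\le N}\|D_t\|$. This number does not depend on $c$ or on the targets. If $\Gamma>0$, choose $t_*$ and a unit vector $e$ in the $\vartheta$ coordinates with $\|D_{t_*}e\|=\Gamma$. For $c$ outside a slab of width $2N^{-2}$, we have $|c^\top D_{t_*}e|\ge N^{-2}\Gamma$.

For such $c$, condition on all targets except $y_{t_*}$. Then
$$\nabla V_N[e]=\frac2N\sum_{t=1}^N(c^\top x_t-y_t)\,c^\top D_te$$
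is affine in $y_{t_*}$, with slope at least $2N^{-3}\Gamma$ in modulus. So its modulus is below $N^{-5}\Gamma$ with probability $O(N^{-2})$.

The event $\|\nabla V_N\|<N^{-5}\Gamma$ thus has measure $O(N^{-2})$ under the product of Lebesgue measure on $\Theta$ and the law of the targets. By Borel–Cantelli and Fubini, almost surely and for almost every $\theta$,
$$G_N(\theta)\le C+N^5\|\nabla V_N(\theta)\|\quad\text{for all large }N.$$
Substitute this into (1), which holds for each realization of the targets. The polynomial factor is absorbed by the $o(1)$ term. ∎

## C Folding example: proof of Theorem 3

Take $\Omega_x=[-\frac12,\frac12]$, $x_0=0$, $y_t=-1$ and
$$x_{t+1}=u_t^{(1)}x_t+u_t^{(2)}x_t^2+u_t^{(3)}\theta+u_t^{(4)},\qquad\hat y_t=u_t^{(5)}x_t .$$
Let $\Theta=[-\frac12,\frac12]$ if $\omega=1$, and $\Theta=[-1,1]$ if $\omega=2$. Put $\alpha_j=2^{-\omega j-1}$.

**The states.** The first step sets $x_1=\theta/2=\alpha_0T_1(\theta)$, and we put $t_0=1$. Suppose $x_{t_j}=\alpha_jT_{2^j}$. The next step applies $x\mapsto x^2-\alpha_j^2/2$, which yields $\frac12\alpha_j^2T_{2^{j+1}}$.

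We then multiply by $2\alpha_{j+1}/\alpha_j^2=2^{\omega(j-1)+2}$, using $\lceil(\omega(j-1)+2)/\log_2L\rceil$ linear steps with gains in $[1,L]$. This defines $t_{j+1}$, and summing gives
$$t_j=\frac{\omega j^2}{2\log_2L}+O(j).$$

Each step is $L$-Lipschitz in $(x,\theta)$ on $\Omega$, and the inputs are bounded. Every state has the form $\alpha T_{2^j}$ with $0\le\alpha\le\alpha_j$, so it lies in $\Omega_x$. We have $|T_n'|\le2n/\sqrt3$ on $[-\frac12,\frac12]$ and $|T_n'|\le n^2$ on $[-1,1]$. Hence $\bar G_N=1$ in both cases.

**The cost.** Set $u_t^{(5)}=1$ if $t=t_j$ with $j$ a positive perfect square, and $u_t^{(5)}=0$ otherwise. Then
$$NV_N=\text{const}+\sum_j\Big(2\alpha_jT_{2^j}+\frac{\alpha_j^2}2T_{2^{j+1}}\Big),$$
where the sum runs over positive squares $j$ with $t_j\le N$. Let $i^2$ be the largest of them and put $n=2^{i^2}$. Then
$$\log_2n^\omega=(1+o(1))\sqrt{2\omega N\log_2L}.\tag{8}$$

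For $\omega=2$, use $T_n^{(k)}(1)=\prod_{m=0}^{k-1}\frac{n^2-m^2}{2m+1}\ge0$. It gives $NV_N^{(k)}(1)\asymp n^{2(k-1)}$, and (8) proves the claim.

For $\omega=1$, write $\theta=\cos\phi$ with $\phi\in[\pi/3,2\pi/3]$. Differentiating $T_n(\cos\phi)=\cos n\phi$ gives
$$T_n^{(k)}(\theta)=(-n/\sin\phi)^k\cos(n\phi+k\pi/2)+O(n^{k-1}).$$
The earlier squares contribute $O(2^{(k-1)(i-1)^2})$ to $NV_N^{(k)}$, and the term in $T_{2n}$ contributes $O(n^{k-2})$. Therefore
$$NV_N^{(k)}(\theta)=n^{k-1}\Big((-\sin\phi)^{-k}\cos(n\phi+k\pi/2)+O(4^{-i})\Big).$$
The set of $\phi$ where $|\cos(n\phi+k\pi/2)|<i^{-2}$ has measure $O(i^{-2})$. By Borel–Cantelli, for almost every $\theta$ and all large $N$,
$$\frac{n^{k-1}}{2i^2}\le N|V_N^{(k)}(\theta)|\le Cn^{k-1}.$$
Together with (8), this proves the claim. ∎
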